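# Minimax Dynamic Regret for Drifting Linear Bandits with Disjoint Arm Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming recommender system often has to choose among $K$ options, each with its own linear reward model, while user behavior keeps changing. He et al. (CIKM 2023) cast embedding size search in this form. For $d$-dimensional contexts, $L$ interactions and variation budget $B$, they stated a dynamic regret bound of $\widetilde O(d^{9/10}B^{1/5}L^{4/5})$. We determine the minimax regret of this problem with adaptive contexts, up to logarithmic factors, for all $K,d,L$ and $B$. On long streams it is
$$K^{3/4}\sqrt{dL}+K^{7/12}d^{1/6}B^{1/3}L^{2/3}\ \ \text{ if }K\le d^2,\qquad d\sqrt{KL}+K^{1/3}d^{2/3}B^{1/3}L^{2/3}\ \ \text{ if }K\ge d^2 .$$
The upper bounds hold with high probability, even when the drift reacts to the learner. The lower bound uses binary rewards and one context common to all arms. To our knowledge it is new even without drift, where it shows that disjoint LinUCB is nearly optimal once $K\ge d^2$.

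## 1 Introduction

Recommender systems that learn from a stream make many small decisions online, such as which article to display or whether to enlarge a user's embedding. The disjoint linear bandit [12] is a standard model for these decisions. The system observes a context, picks one of $K$ arms, and receives a reward that is linear in the context. Each arm has its own coefficient vector, and these vectors move as user interests change.

He et al. [9] proposed the discounted policy DESS for this model and stated a dynamic regret bound of order $d^{9/10}B^{1/5}L^{4/5}$. Later work has advanced the neighboring model in which all actions share one parameter. Hu et al. [10] reached the $L^{2/3}$ rate with adaptive action sets, and Jin [11] found the stationary minimax rate for such sets.

Three issues remain for disjoint parameters. First, the bound for DESS does not track the number of arms, and its exponent of $L$ is too large. Second, the newer tools for drift lose polynomial factors in $K$ or $d$ when applied here. Third, shared-parameter lower bounds give each action a specially designed feature in a common space. A disjoint model with one common context does not allow this.

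We settle all three issues. Define
$$\Psi=\min\Big\{L,\ \ \sqrt K\,(1+B)^{1/4}L^{3/4},\ \ \min\{1,K/d^2\}^{1/4}\big(d\sqrt{KL}+(Kd^2B)^{1/3}L^{2/3}\big)\Big\}.\tag{1}$$
Our contributions are the following.

- We give two policies which together attain regret $O(\Psi\log(L/\delta))$ with probability $1-\delta$. The policy for many arms runs in polynomial time. The policy for few arms takes exponential time.
- We prove that every policy has expected regret $\Omega(\Psi/\log(2K))$ in some environment. The proof uses a transportation inequality to produce a context that is exactly uniform, yet aligned with the parameter of one hidden arm.
- These bounds give the minimax regret in every regime, including a change of behavior at $K=d^2$.

## 2 Related Work

**Non-stationary Linear Bandits.** Besbes et al. [4] analyzed restarts under a variation budget, and Cheung et al. [5] proved a $d^{2/3}B^{1/3}L^{2/3}$ lower bound for a shared parameter. Discounted policies [17], on which DESS is built, have guarantees of order $B^{1/4}L^{3/4}$ [18]. The $L^{2/3}$ rate is known for fixed action sets even when $B$ is unknown [19]. For adaptive action sets, Hu et al. [10] obtain $\widetilde O(d\sqrt L+d^{5/6}B^{1/3}L^{2/3})$. Disjoint models with abrupt changes are studied in [7]. We also use restarts, but seek the sharp joint dependence on $K$ and $d$.

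**Adaptive Contexts.** When contexts are fixed in advance, layered methods [2, 6] achieve $\widetilde O(\sqrt{dL})$ in the stationary shared model. For adaptive contexts, OFUL [1] gives $\widetilde O(d\sqrt L)$ and SquareCB [8] gives $\widetilde O(\sqrt{KdL})$. The closest work to ours is by Jin [11], who proved that the rate is $K^{1/4}\sqrt{dL}$ for $K\le d$ and $L\ge d^2$.

Our second policy builds on Jin's Repair-IX, which runs EXP4-IX [15] over lists of repairs with an uncertainty bonus. Our lower bound follows Jin's plan of repeatedly hiding a good action in the learner's remaining uncertainty. We add a treatment of drift of unknown local size, and a construction that hides the arm behind a single common context.

**Tracking by Regression.** Bounding the covariance of recursive least squares from below is a classical device in adaptive control [16]. Li et al. [13] combine such a floor with a square-root potential. They obtain the optimal $d^{1/3}L^{1/3}B^{2/3}$ dynamic regret for exp-concave losses with full information. We use the same two ideas to obtain confidence bounds and to count repairs.

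## 3 Preliminaries

This section specifies the interaction and the performance measure. Vector norms are Euclidean, $\|x\|_V^2=x^\top Vx$, and $\lesssim$ hides absolute constants.

### 3.1 Disjoint Linear Bandit

There are $K\ge2$ arms. In round $l=1,\dots,L$, the environment chooses contexts $x_{l,a}\in\mathbb R^d$ and parameters $\theta_{l,a}\in\mathbb R^d$ for all $a\in[K]$. It may use the whole past and private randomness. The learner sees the contexts, selects $a_l$, and observes
$$r_l=\mu_{l,a_l}+\xi_l,\qquad \mu_{l,a}=\langle x_{l,a},\theta_{l,a}\rangle .$$
The model of [9] is the case of a *common context*, $x_{l,1}=\dots=x_{l,K}$. The learner knows $K,d,L$ and a bound $B\ge 0$ on the drift, made precise in Section 4.5.

### 3.2 Dynamic Regret

The learner is compared with the best arm of each round:
$$R_L=\sum_{l=1}^L\big(\max_a\mu_{l,a}-\mu_{l,a_l}\big).$$
The minimax regret $R^*$ is the infimum over policies of the supremum of $\mathbb E R_L$ over environments satisfying Assumptions 1 and 2 below.

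## 4 Methodology

We begin with the restart schedule and the estimator used by both policies. We then describe the policies and state the guarantees.

### 4.1 Blocks and Effective Dimension

Linear regret is unavoidable when $L<K(1+B)$, by Theorem 2. We therefore design the policies for $L\ge K(1+B)$. Put
$$D=\min\Big\{d,\sqrt{\tfrac{L}{K(1+B)}}\Big\},\quad \rho=\max\Big\{\big(\tfrac{KD^2}{L}\big)^{1/2},\big(\tfrac{KD^2B}{L}\big)^{1/3}\Big\},\quad \kappa=\min\Big\{1,\tfrac K{D^2}\Big\}^{1/4}.$$
The target regret is $\kappa\rho L$. Both policies restart after each block of $H=\lceil KD^2/\rho^2\rceil$ rounds, so there are at most $2L/H$ blocks. The definitions give
$$D\ge1,\qquad \rho\le1,\qquad K\le H\le L,\qquad KD^2\le\rho^2H\le2KD^2,\qquad HB\le2\rho L.\tag{2}$$
Moreover,
$$D=\sqrt{\tfrac{L}{K(1+B)}}\quad\Longrightarrow\quad\rho=\max\Big\{(1+B)^{-1/2},\big(\tfrac B{1+B}\big)^{1/3}\Big\}\ge\tfrac1{\sqrt2}.\tag{3}$$
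For a confidence level $\delta\in(0,1/2]$, let $\Lambda=\log(L/\delta)$ and $\delta'=\delta/(4L^3)$.

### 4.2 Capped Ridge Estimator

An estimator with parameters $1\le\lambda\le\tau$ is a pair $(w,V)$, initially $(0,\lambda I)$. It *absorbs* an observation $(x,r)$ by
$$\bar V=V+xx^\top,\qquad w\leftarrow w+\bar V^{-1}x\,(r-\langle x,w\rangle),\qquad V\leftarrow\operatorname{cap}_\tau(\bar V).$$
Here $\operatorname{cap}_\tau$ replaces each eigenvalue above $\tau$ by $\tau$. The cap limits how much a parameter change can increase the error in the $V$-norm.

A *repair* of size $\alpha>0$ along $x\ne0$, with sign $s\in\{\pm1\}$, is the update
$$w\leftarrow w+s\alpha\,V^{-1}x/\|x\|_{V^{-1}}.$$
It is *valid* for the current parameter $\theta$ if $s\langle x,\theta-w\rangle>\alpha\|x\|_{V^{-1}}$. A repair along $x=0$ does nothing.

### 4.3 Layered UCB Policy for Many Arms

Each arm keeps estimators with geometrically increasing caps. An estimator is consulted only where its precision is close to its cap, which keeps the drift bias free of dimension factors.

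> **Algorithm 1 (one block).** Let $i_{\max}=\lceil\log_4H\rceil$ and $\beta^2=1+2d\log(4H)+4\log(1/\delta')$. For each arm $a$ and level $i\in[i_{\max}]$, start an estimator $(w_{a,i},V_{a,i})$ with $\lambda=1$ and $\tau=4^i$. In round $l$:
>
> 1. For each $a$, let $i(a)$ be the largest level with $\|x_{l,a}\|_{V_{a,i}^{-1}}\le2^{1-i}$. Level 1 always qualifies.
> 2. Play an arm $a_l$ maximizing $\langle x_{l,a},w_{a,i(a)}\rangle+2^{1-i(a)}\beta$.
> 3. If $i(a_l)<i_{\max}$, level $i(a_l)+1$ of arm $a_l$ absorbs $(x_{l,a_l},r_l)$.

### 4.4 Repair-based Policy for Few Arms

Suppose $K<D^2$, and set
$$\varepsilon=\kappa\rho,\qquad \tau=\frac H{KD},\qquad \alpha_j^2=j\Lambda\sqrt K,\qquad \eta=\frac{\varepsilon\sqrt\Lambda}{K},\qquad G=1+\sqrt{2\log(2L)}.$$
Take $\lambda=1$ if $D=d$, and $\lambda=\tau$ otherwise.

An *expert* $e$ consists of a scale $j\in[L]$ and a list of $M\le H$ triples $(l,a,s)$, each specifying a round of the block, an arm and a sign. Its prior weight is $\pi(e)=(2L)^{-1}(4KH)^{-M}$, so $\sum_e\pi(e)\le1$. The expert keeps one estimator $(w^e_a,V_a)$ per arm. The matrices $V_a$ are the same for all experts.

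The appropriate scale depends on the unknown drift within the block. We use a bonus that is quadratic in the confidence width, because this one bonus works for every scale.

> **Algorithm 2 (one block).** Start with weights $W_e=\pi(e)$. In round $l$:
>
> 1. Compute $u_{l,a}=\|x_{l,a}\|^2_{V_a^{-1}}$ and $b_{l,a}=\min\{2,\varepsilon\tau u_{l,a}\}$.
> 2. For each of its triples $(l,a,s)$, an expert of scale $j$ repairs $w^e_a$ along $x_{l,a}$, with size $\alpha_j$ and sign $s$. It then recommends the first arm $e_l$ maximizing $\langle x_{l,a},w^e_a\rangle+\alpha_j\sqrt{u_{l,a}}$.
> 3. Draw $a_l$ from $p_l(a)\propto\sum_{e:\,e_l=a}W_e$ and observe $r_l$.
> 4. Let $\bar r_l$ be $r_l$ clipped to $[-G,G]$. Set
> $$y_l=\frac{G+2-\bar r_l-b_{l,a_l}}{2G+2},\qquad \hat y_{l,a}=\frac{y_l\,\mathbf 1\{a=a_l\}}{p_l(a)+\eta},\qquad W_e\leftarrow W_e\exp(-\eta\hat y_{l,e_l}).$$
> 5. Every expert's estimator for arm $a_l$ absorbs $(x_{l,a_l},r_l)$.

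### 4.5 Theoretical Analysis

**Definition 1 (Parameter Variation).** The variation of an interval is the sum of $\max_a\|\theta_{l+1,a}-\theta_{l,a}\|$ over consecutive rounds $l,l+1$ in it. We write $\Delta$ for the variation of the block under discussion.

**Assumption 1 (Variation Budget).** The variation of $[L]$ is at most $B$ almost surely.

**Assumption 2 (Norms and Noise).** We have $\|x_{l,a}\|\le1$ and $\|\theta_{l,a}\|\le1$. Conditionally on everything determined before the reward, including $a_l$, the noise satisfies $\mathbb E\exp(t\xi_l)\le\exp(t^2/2)$ for all real $t$.

The budget is that of [9]. That paper has norm bounds $U,S$ and rewards in $[0,2\sigma]$. Dividing contexts by $U$ and rewards by $\max\{\sigma,SU\}$ reduces its setting to ours.

**Lemma 1.** *Fix a block, an arm $a$, and an estimator started at the beginning of the block. Suppose it absorbs some observations of arm $a$ and receives only valid repairs of a fixed size $\alpha$. Each decision to absorb or repair is made before the current reward is drawn.*

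*At any moment, let $n$ and $M$ count the observations and repairs so far. Let $\Gamma$ be the sum of $\log(1+\|x\|^2_{V^{-1}})$ over these observations, with $V$ taken just before absorption. Then*
$$\Gamma\le d\log(\tau/\lambda)+n\log(1+1/\tau).\tag{4}$$
*With probability at least $1-\delta'$, at every moment of the block,*
$$\|\theta_{l,a}-w\|_V^2+\alpha^2M\le\Big(\sqrt{\lambda+\Gamma+4\log(1/\delta')}+2\sqrt\tau\,\Delta\Big)^2.\tag{5}$$

**Lemma 2** (a form of the EXP4-IX bound [15]). *In a block of Algorithm 2, with probability at least $1-3\delta'$, all experts $e$ satisfy*
$$\sum_l\big(\mu_{l,e_l}+b_{l,e_l}-\mu_{l,a_l}-b_{l,a_l}\big)\le(2G+2)\Big(2\eta KH+\frac4\eta\log\frac1{\pi(e)\delta'}\Big)+2.$$

**Lemma 3.** *Let $\ell=\log(2K)$. Let $h\ge1$ and $1\le k\le\sqrt K$ be integers, and let*
$$0<g\le\min\Big\{\frac12,\ \frac{k}{2^{11}\ell}\sqrt{\frac Kh}\Big\}.$$
*There is a random stationary environment in dimension $k$ in which every policy has expected regret at least $gh/8$ over $h$ rounds. It has a common context, rewards in $\{\pm1\}$, and $\|\theta_a\|\le g$ for all $a$.*

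**Theorem 1 (Upper Bound).** *Let $L\ge K(1+B)$. Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$.*

*(a) Algorithm 1 has $R_L\lesssim\rho L\log(L/\delta)$.*

*(b) If $K<D^2$, Algorithm 2 has $R_L\lesssim\kappa\rho L\log(L/\delta)$.*

**Theorem 2 (Lower Bound).** *For every policy there is an environment satisfying Assumptions 1 and 2 such that*
$$\mathbb ER_L\ge\frac{\kappa\rho L}{2^{16}\log(2K)}\quad\text{if }L\ge K(1+B),\qquad\qquad \mathbb ER_L\ge\frac L{64}\quad\text{otherwise}.$$
*It has a common context, rewards in $\{\pm1\}$, and a parameter path fixed before play.*

**Corollary 1 (Minimax Regret).** *For all $K\ge2$, $d\ge1$, $L\ge2$ and $B\ge0$,*
$$\Psi/\log(2K)\ \lesssim\ R^*\ \lesssim\ \Psi\log L .$$
*If $L\ge Kd^2(1+B)$, then*
$$\Psi\asymp\begin{cases}K^{3/4}\sqrt{dL}+K^{7/12}d^{1/6}B^{1/3}L^{2/3},&K\le d^2,\\ d\sqrt{KL}+K^{1/3}d^{2/3}B^{1/3}L^{2/3},&K\ge d^2.\end{cases}$$
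*For $d\ge2$, the same bounds hold when the environment is restricted to a common context and rewards in $\{0,1\}$, as in [9].*

All proofs are in Appendix B.

## 5 Comparison and Analysis

This paper contains no experiments. We assess the results through three questions.

**RQ1: How much do earlier guarantees improve?** The table lists drift terms for long streams, without logarithms. The three middle rows are our own translations of known methods to the disjoint model and serve only for comparison. *Stacking* means treating $(\theta_{l,1},\dots,\theta_{l,K})$ as one vector in $\mathbb R^{Kd}$.

| Method | Drift term |
|---|---|
| DESS, as stated in [9] without tracking $K$ | $d^{9/10}B^{1/5}L^{4/5}$ |
| Block bound of Hu et al. [10], after stacking | $K^{5/6}d^{5/6}B^{1/3}L^{2/3}$ |
| Restarted EXP4 [3] on a parameter net | $K^{2/3}d^{1/3}B^{1/3}L^{2/3}$ |
| SquareCB [8] with the learner of [13] for each arm | $K^{5/6}d^{1/6}B^{1/3}L^{2/3}$ |
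| **This paper, upper and lower bound** | $\min\{K^{7/12}d^{1/6},K^{1/3}d^{2/3}\}\,B^{1/3}L^{2/3}$ |

For constant $K$, the fourth row already has the right order, and Theorem 2 supplies the matching lower bound. For growing $K$, Theorem 1 improves that row by a factor of at least $K^{1/4}$.

**RQ2: Is the disjoint model as hard as a shared model in dimension $Kd$?** Only up to $K=d^2$. At $B=0$, the shared model has rate $K^{3/4}\sqrt{dL}$ [11]. Theorem 2 shows that a single common context forces this rate when $K\le d^2$. Beyond that point the disjoint rate is the smaller quantity $d\sqrt{KL}$. LinUCB attains it with the confidence sets of [1] applied to each arm.

**RQ3: What do the guarantees require?** Both policies need $B$. Algorithm 1 uses $O(Kd^2\log L)$ operations and at most one $d\times d$ eigendecomposition per round. Algorithm 2 enumerates exponentially many experts.

The lower bound uses adaptive contexts when $K$ is large, and we do not determine the rate for contexts fixed in advance. For the two-arm case used by DESS, the hard instance does have a fixed context sequence.

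## 6 Conclusion

We determined the dynamic regret of linear bandits with disjoint drifting parameters and adaptive contexts, up to logarithmic factors. A capped ridge estimator underlies both upper bounds, and a coupling on the hypercube gives the lower bound. A natural next problem is to let each arm spend its own variation budget at its own times.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $K,d,L,B$ | Number of arms, dimension, stream length, variation budget |
| $D$ | Effective dimension |
| $\kappa\rho$ | Target regret per round |
| $H,\Delta$ | Block length, variation within a block |
| $\lambda,\tau$ | Initial precision and precision cap of an estimator |
| $\Lambda,\ell,\delta'$ | $\log(L/\delta)$, $\log(2K)$, $\delta/(4L^3)$ |

## Appendix B: Theorem Proof

We use the standard fact that a 1-sub-Gaussian variable $\xi$ satisfies
$$\mathbb E\exp(t\xi^2)\le(1-2t)^{-1/2}\qquad(0\le t<1/2).\tag{6}$$

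### B.1 Proof of Lemma 1

We always have $\lambda I\preceq V\preceq\tau I$. Consider an observation and put $u=\|x\|_{V^{-1}}^2$, so that $\det\bar V=(1+u)\det V$. By interlacing, at most one eigenvalue of $\bar V$ exceeds $\tau$, and it is at most $\tau+1$. Capping therefore lowers $\log\det$ by at most $\log(1+1/\tau)$. Summing over observations gives (4).

For (5), let $\phi=\|\theta-w\|_V$, where $\theta$ is the current parameter of the arm. Initially $\phi^2\le\lambda$. Three kinds of step change $\phi$.

*Observations.* Put $\zeta=\langle x,\theta-w\rangle$, and let $w^+$ be the updated estimate. Since $x^\top\bar V^{-1}x=u/(1+u)$,
$$\|\theta-w^+\|^2_{\bar V}=\phi^2+\zeta^2-2\zeta(\zeta+\xi)+\frac{u}{1+u}(\zeta+\xi)^2=\phi^2+Z,\qquad Z=\frac{u\xi^2-2\zeta\xi-\zeta^2}{1+u}.$$
Capping can only decrease this norm. Conditionally on the past, Cauchy–Schwarz gives
$$\mathbb Ee^{Z/4}\le\Big(\mathbb E\exp\frac{u\xi^2}{2(1+u)}\Big)^{1/2}\Big(\mathbb E\exp\frac{-2\zeta\xi-\zeta^2}{2(1+u)}\Big)^{1/2}\le(1+u)^{1/4}.$$
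Here the first factor is bounded by (6), and the second is at most 1 by sub-Gaussianity. Thus $\exp((\sum Z-\Gamma)/4)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta'$, we have $\sum Z\le\Gamma+4\log(1/\delta')$ throughout the block.

*Repairs.* A valid repair changes $\phi^2$ by $\alpha^2-2\alpha s\langle x,\theta-w\rangle/\|x\|_{V^{-1}}\le-\alpha^2$.

*Drift.* A parameter change of length $c$ changes $\phi$ by at most $\sqrt\tau c$. It therefore raises $\phi^2$ by at most $2\bar\phi\sqrt\tau c$, where $\bar\phi$ is the running maximum of $\phi$, including the new value.

Put $Q=\lambda+\Gamma+4\log(1/\delta')$. Adding all steps, we obtain at every moment
$$\phi^2+\alpha^2M\le Q+2\bar\phi\sqrt\tau\Delta .$$
The right side is nondecreasing in time, so it also bounds $\bar\phi^2$. Hence $\bar\phi\le\sqrt Q+2\sqrt\tau\Delta$. Substituting this back proves (5). ∎

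### B.2 Proof of Lemma 2

Let $\nu_{l,a}=(G+2-\mu_{l,a}-b_{l,a})/(2G+2)$. Both $\nu_{l,a}$ and $y_l$ lie in $[0,1]$. The claim is trivial for $\eta>1$, so assume $\eta\le1$.

Clipping changes the conditional mean reward by at most $\int_{G-1}^\infty2e^{-t^2/2}dt\le1/L$. Given the past and $a_l$, the mean of $y_l$ is therefore within $\omega=1/(L(2G+2))$ of $\nu_{l,a_l}$.

The exponential-weights inequality for nonnegative losses gives, for every $e$,
$$\sum_lp_l(a_l)\hat y_{l,a_l}\le\sum_l\hat y_{l,e_l}+\frac1\eta\log\frac1{\pi(e)}+\frac\eta2\sum_lp_l(a_l)\hat y_{l,a_l}^2 .$$
Since $p_l(a_l)\hat y_{l,a_l}=y_l-\eta\hat y_{l,a_l}\le1$, it follows that
$$\sum_ly_l\le\sum_l\hat y_{l,e_l}+\frac1\eta\log\frac1{\pi(e)}+\frac{3\eta}2\sum_l\hat y_{l,a_l}.\tag{7}$$

The inequality $z/(1+z)\le\log(1+z)$ shows that $\exp(\eta\hat y_{l,a})\le1+\eta y_l\mathbf 1\{a=a_l\}/p_l(a)$ whenever $p_l(a)>0$. Every recommended arm has positive probability. Conditioning on everything before $a_l$ is drawn, and using Hoeffding's lemma for the last bound, we get
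$$\mathbb Ee^{\eta\hat y_{l,e_l}}\le e^{\eta(\nu_{l,e_l}+\omega)},\qquad \mathbb Ee^{\eta\hat y_{l,a_l}}\le e^{\eta K},\qquad \mathbb Ee^{\eta(\nu_{l,a_l}-\omega-y_l)}\le e^{\eta^2/8}.$$
Apply Markov's inequality to the corresponding supermartingales, giving expert $e$ failure probability $\pi(e)\delta'$. With probability at least $1-3\delta'$, for all $e$,
$$\begin{aligned}
\sum_l\hat y_{l,e_l}&\le\sum_l\nu_{l,e_l}+H\omega+\eta^{-1}\log\frac1{\pi(e)\delta'},\\
\eta\sum_l\hat y_{l,a_l}&\le\eta KH+\log(1/\delta'),\\
\sum_l\nu_{l,a_l}&\le\sum_ly_l+H\omega+\eta H/8+\eta^{-1}\log(1/\delta').
\end{aligned}$$
Combining these with (7) and multiplying by $2G+2$ proves the lemma. ∎

### B.3 Proof of Theorem 1

**Part (a).** If $D<d$, then (3) and $R_L\le2L$ give the claim. Let $D=d$. There are at most $L^3$ estimators over all blocks, so (5) holds for all of them with probability at least $1-\delta$. We work on this event and fix a block.

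A level with cap $\tau=4^i$ absorbs only observations with $u>4/\tau$. For these,
$$\log(1+u)\ge2\log(1+1/\tau)\qquad\text{and}\qquad\log(1+u)\ge2/\tau.$$
Since $\tau\le4H$, inequality (4) yields
$$\Gamma\le2d\log(4H),\qquad n\le4^id\log(4H).\tag{8}$$
By (5), (8) and Cauchy–Schwarz, every arm satisfies
$$|\mu_{l,a}-\langle x_{l,a},w_{a,i(a)}\rangle|\le2^{1-i(a)}\big(\beta+2^{i(a)+1}\Delta\big)=2^{1-i(a)}\beta+4\Delta.$$
Write $i_l$ for the level of the played arm. By the selection rule, the regret in round $l$ is at most $4\beta2^{-i_l}+8\Delta$.

A round with $i_l=i<i_{\max}$ updates level $i+1$. By (8), there are at most $4^{i+1}Kd\log(4H)$ such rounds. Put $F=8Kd\log(4H)$ and $t=\sqrt{F/H}$, which exceeds $2^{-i_{\max}}$. Splitting the rounds according to whether $2^{-i_l}\le t$ gives
$$\sum_l2^{-i_l}\le Ht+\frac F2\sum_{i:\,2^i<1/t}2^i\le2\sqrt{FH}.$$
The regret of the block is thus $\lesssim\Lambda d\sqrt{KH}+H\Delta\le\Lambda\rho H+H\Delta$. Summing over blocks and using (2) gives $R_L\lesssim\Lambda\rho L$.

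**Part (b).** Here $\kappa^2=\sqrt K/D$, so (2) gives
$$K^{3/2}D\le\varepsilon^2H.\tag{9}$$
If $D<d$, then (2) and (3) give $\lambda=\tau\le4D$. In both cases, therefore, $\lambda\le4D$ and $d\log(\tau/\lambda)\le D\log H$. Let $\Gamma_a$ be the final value of $\Gamma$ for arm $a$ in a block. By (4),
$$\sum_a\Gamma_a\le KD\log H+H/\tau\lesssim KD\Lambda.\tag{10}$$

*Comparison processes.* For each block and each $j\in[L]$, consider an auxiliary process that knows the current parameters. It keeps one estimator per arm and absorbs the same observations as the experts. In each round, before the arm is drawn, it applies valid repairs of size $\alpha_j$ until
$$|\mu_{l,a}-\langle x_{l,a},w_a\rangle|\le\alpha_j\sqrt{u_{l,a}}\qquad\text{for all }a.\tag{11}$$
This terminates because each repair lowers $\|\theta_{l,a}-w_a\|^2_{V_a}$ by at least $\alpha_j^2$.

With probability at least $1-(L^3+3L)\delta'\ge1-\delta$, Lemma 1 holds for all blocks, arms and scales, and Lemma 2 holds for all blocks. We work on this event, so we may choose a scale and an expert in hindsight.

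*Counting repairs.* Fix a block and take $j=1+\lfloor\Delta/\rho\rfloor$. This is at most $L$, because $B/\rho\le\rho^2L/(KD^2)\le L/2$. By (2),
$$K\tau\Delta^2=H\Delta^2/D\le2KDj^2.$$
Let $M$ be the total number of repairs made by process $j$. Summing (5) over arms and using (10), we obtain $\alpha_j^2M\lesssim KD(\Lambda+j^2)$. With (9), this gives
$$M+1\lesssim j\sqrt KD\le j\varepsilon^2H/K.\tag{12}$$

*Regret of the block.* We claim that it is $\lesssim j\Lambda\varepsilon H$. If $M>H$, this follows from (12) and the trivial bound $2H$.

Otherwise, $j$ and the realized list of repairs define an expert $e$ whose estimates coincide with those of the process. By (11),
$$\max_a\mu_{l,a}-\mu_{l,e_l}\le\min\{2,\ 2\alpha_j\sqrt{u_{l,e_l}}\}\le b_{l,e_l}+\frac{\alpha_j^2}{\varepsilon\tau}.$$
The regret of the block is therefore at most
$$\underbrace{\frac{H\alpha_j^2}{\varepsilon\tau}}_{T_1}+\underbrace{\sum_lb_{l,a_l}}_{T_2}+\underbrace{\sum_l\big(\mu_{l,e_l}+b_{l,e_l}-\mu_{l,a_l}-b_{l,a_l}\big)}_{T_3}.$$

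- By (9), $T_1=j\Lambda K^{3/2}D/\varepsilon\le j\Lambda\varepsilon H$.
- Since $u\le2\log(1+u)$ on $[0,1]$, inequality (10) gives $T_2\le2\varepsilon\tau\sum_a\Gamma_a\lesssim\Lambda\varepsilon H$.
- We have $G\lesssim\sqrt\Lambda$ and $\log(1/(\pi(e)\delta'))\lesssim(M+1)\Lambda$. Lemma 2 and (12) give $T_3\lesssim\Lambda\varepsilon H+\Lambda K(M+1)/\varepsilon\lesssim j\Lambda\varepsilon H$.

This proves the claim. By (2), the chosen scales sum over blocks to at most $2L/H+B/\rho\le4L/H$. Hence $R_L\lesssim\Lambda\varepsilon L$. ∎

### B.4 Proof of Lemma 3

The environments below do not depend on the policy. We may therefore condition on its random seed and assume it is deterministic. Let $\mathsf P_\mu$ be the law on $\{\pm1\}$ with mean $\mu$. Comparison with the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathsf P_\mu\|\mathsf P_{\mu'})\le2(\mu-\mu')^2\qquad(|\mu|,|\mu'|\le1/2).\tag{13}$$

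**Step 1: a hidden arm is rarely played.** This is the change-of-measure argument of [3]. Consider $n$ rounds with a random mean vector $\mu\in[-g,g]^K$ that is constant in time. The learner starts with side information $Y$.

Let $P_0,\dots,P_K$ be laws of $(Y,\mu)$ such that $(Y,(\mu_b)_{b\ne a})$ has the same law under $P_a$ and $P_0$, for each $a\in[K]$. If $N_a$ counts the plays of arm $a$, then
$$\frac1K\sum_a\mathbb E_aN_a\le n\Big(\frac1K+2g\sqrt{\frac nK}\Big).\tag{14}$$
To see this, couple $P_0$ and $P_a$ so that only $\mu_a$ differs. By (13), the chain rule and convexity, the divergence of the transcript law under $P_0$ from that under $P_a$ is at most $8g^2\mathbb E_0N_a$. Pinsker's inequality gives $\mathbb E_aN_a\le\mathbb E_0N_a+2gn\sqrt{\mathbb E_0N_a}$. Averaging over $a$ and using $\sum_aN_a=n$ proves (14).

**Step 2: small $k$.** Show the first basis vector as the context in every round. Give a uniformly random arm mean $g$ and all other arms mean 0. Apply (14), with all means zero under $P_0$. Since $K\ge2$,
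$$hg^2\le K/64\quad\Longrightarrow\quad\text{the expected regret is at least }gh/4.\tag{15}$$
The hypothesis of the lemma gives
$$hg^2\le2^{-22}Kk^2/\ell^2.\tag{16}$$
Thus (15) settles the case $k<256\ell$. From now on $k\ge256\ell$, and so $K\ge k^2\ge2^{16}$.

**Step 3: the construction.** Let $\upsilon$ be uniform on $\{\pm1\}^k$. Marton's inequality [14] states that any law $q$ on $\{\pm1\}^k$ has a coupling with $\upsilon$ whose expected Hamming distance is at most $\sqrt{(k/2)\mathrm{KL}(q\|\upsilon)}$. Fix such a coupling for each $q$.

Draw $z_1,\dots,z_K$ independently from $\upsilon$, and set $\theta_a=gz_a/\sqrt k$. Divide time into phases of length
$$n=\lfloor K/(256g^2)\rfloor\ge K/(512g^2),$$
the last possibly shorter. Let $\mathcal H_t$ record all contexts, plays, rewards and hidden arms before phase $t$. Let $q_{t,a}$ be the law of $z_a$ given $\mathcal H_t$. In phase $t$ the environment acts as follows.

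1. It draws a hidden arm $A_t$ uniformly and independently.
2. It draws $v_t\in\{\pm1\}^k$ conditionally on $z_{A_t}$, using the coupling of $q_{t,A_t}$ with $\upsilon$.
3. It shows the common context $v_t/\sqrt k$ throughout the phase.

The means in this phase are $\mu_a=g\langle v_t,z_a\rangle/k\in[-g,g]$.

The likelihood of $\mathcal H_t$ given $z=(z_1,\dots,z_K)$ is a product of factors, each involving at most one $z_a$. The learner's choices contribute factors that do not involve $z$. Hence the $z_a$ are independent given $\mathcal H_t$, and $q_{t,a}$ can be computed from $\mathcal H_t$ without knowing the policy. It follows that
$$\text{given }\mathcal H_t\text{ and }A_t=a,\quad v_t\text{ is uniform and independent of }(z_b)_{b\ne a}.\tag{17}$$
Under this conditioning, each $\mu_b$ with $b\ne a$ is sub-Gaussian with variance proxy $g^2/k$. By (6), $\mathbb E\exp(k\mu_b^2/(4g^2))\le\sqrt2$. Jensen's inequality then gives
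$$\mathbb E\max_{b\ne A_t}\mu_b^2\le4g^2\ell/k.\tag{18}$$

**Step 4: information accumulates slowly.** Since the prior and the posterior are both products,
$$\mathcal I_t:=\mathrm I(z;\mathcal H_t)=\sum_a\mathbb E\,\mathrm{KL}(q_{t,a}\|\upsilon).$$
To bound $\mathcal I_{t+1}-\mathcal I_t$ from above, reveal $A_t$ and $z_{A_t}$ at the start of the phase. This contributes at most $k\log2$. The context then contributes nothing further, and neither do rewards from arm $A_t$.

The information in any other reward is at most the expected divergence of its law from $\mathsf P_0$. By (13) and (18), each round thus contributes at most $8g^2\ell/k$.

At most $h/n$ phases precede phase $t$. Using (16) and $k^2\le K$, we get
$$\mathcal I_t\le\frac{hk}{n}+\frac{8hg^2\ell}k\le2^{-13}k^3+2^{-19}Kk\le\frac{Kk}8.\tag{19}$$

**Step 5: regret in a phase.** By Marton's inequality, Jensen's inequality and (19), the expected Hamming distance between $v_t$ and $z_{A_t}$ is at most $\sqrt{k\mathcal I_t/(2K)}\le k/4$. Therefore $\mathbb E\mu_{A_t}\ge g/2$.

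Apply Step 1 with $Y=(\mathcal H_t,v_t)$. Let $P_a$ be the law given $A_t=a$, and let $P_0$ draw $v_t$ uniformly and independently of everything else. Property (17) is exactly the required condition. By (14), the expected fraction of the phase spent on $A_t$ is at most $1/K+1/8\le1/4$.

In each round,
$$\mu_{a_l}\le g\mathbf 1\{a_l=A_t\}+\max_{b\ne A_t}|\mu_b|.$$
By (18), the last term has expectation at most $2g\sqrt{\ell/k}\le g/8$. The expected regret per round, averaged over the phase, is thus at least $g/2-g/4-g/8=g/8$. Summing over phases proves the lemma. ∎

### B.5 Proof of Theorem 2

We draw the parameter path at random before play. By averaging, some realization is at least as hard for the given policy.

**Case $L\ge K(1+B)$.** Put
$$H_*=\frac{KD^2}{\rho^2},\qquad N=\Big\lfloor\frac L{H_*}\Big\rfloor,\qquad k=\lfloor\min\{D,\sqrt K\}\rfloor,\qquad m=\Big\lfloor\frac Dk\Big\rfloor,\qquad g=\frac{\kappa\rho}{2^{13}\ell}.$$
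The integers $N,k,m$ are positive. Since $\min\{D,\sqrt K\}=\kappa^2D$, we have
$$k\ge\kappa^2D/2,\qquad D/2\le km\le d,\qquad m\le2/\kappa^2.$$

Split $[L]$ into $Nm$ consecutive segments of nearly equal length, and group them into $N$ epochs of $m$ segments. Since $L/(Nm)\ge H_*/m\ge1$, each segment has length $h\le2L/(Nm)\le4H_*/m$. Consequently
$$\frac{k^2K}h\ge\frac{k^2m\rho^2}{4D^2}\ge\frac{\kappa^2\rho^2}{16},$$
so $g$ satisfies the hypothesis of Lemma 3 in every segment.

Choose $m$ disjoint groups of $k$ coordinates. For each epoch, place an independent draw of the parameters of Lemma 3 on each group. During the $i$-th segment of the epoch, run the environment of that lemma on group $i$, with all other context coordinates zero.

The history before a segment is independent of the parameters used in it, so it acts only as a random seed. Lemma 3 therefore gives $\mathbb ER_L\ge gL/8$, which is the stated bound.

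It remains to check the assumptions. Each parameter has norm at most $g\sqrt m\le\rho/2\le1$. Parameters change only between epochs, so the variation is at most $(N-1)\rho$. If $N\ge2$, then $H_*<L$, which forces $\rho^3=KD^2B/L$. In that case $N\rho\le L\rho/H_*=B$. Finally, rewards in $\{\pm1\}$ have 1-sub-Gaussian noise.

**Case $L<K(1+B)$.** Use $N=\lceil L/(2K)\rceil$ epochs of length at most $2K$. In each, run an independent copy of the environment in (15) with $g=1/16$. The expected regret is at least $L/64$.

The variation is at most $N-1<(1+B)/2$. It is zero if $N=1$. If $N\ge2$, then $B>1$ and the variation is below $B$. ∎

### B.6 Proof of Corollary 1

For real $s>0$, define the increasing function
$$f(s)=\max\Big\{\min\{s,K^{1/4}s^{1/2}\}\sqrt{KL},\ \ \min\{s^{2/3},K^{1/4}s^{1/6}\}(KB)^{1/3}L^{2/3}\Big\}.$$
The third entry of (1) lies between $f(d)$ and $2f(d)$.

Suppose $L\ge K(1+B)$, and put $D_0=\sqrt{L/(K(1+B))}$. Then $\kappa\rho L=f(D)=\min\{f(d),f(D_0)\}$. The calculation in (3) gives
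$$f(D_0)\asymp L\min\{1,K^2(1+B)/L\}^{1/4},$$
which is the minimum of the first two entries of (1). Thus $\kappa\rho L\asymp\Psi$.

Theorem 2 now gives the lower bound. For the upper bound, apply Theorem 1 with $\delta=1/L$, using part (a) if $K\ge D^2$ and part (b) otherwise. The failure event adds at most 2 to the expected regret. If $L\ge Kd^2(1+B)$, then $D=d$, and expanding $f(d)$ gives the two displayed rates.

Suppose instead $L<K(1+B)$. The second entry of (1) is then at least $L$. Either $K>L/2$ or $KB>L/2$, so $f(d)\ge f(1)\gtrsim L$. Hence $\Psi\asymp L$, and the claim follows from Theorem 2 and $R_L\le2L$.

For rewards in $\{0,1\}$, take the hard instance in dimension $d-1$ and apply the maps
$$x\mapsto(x,1)/\sqrt2,\qquad\theta\mapsto(\theta,1)/\sqrt2,\qquad r\mapsto(1+r)/2.$$
They preserve both assumptions and halve the regret. Replacing $d$ by $d-1\ge d/2$ changes $\Psi$ by at most a constant factor. ∎
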